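\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\LF}{L^2_{\mathbb F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\co}{\operatorname{co}}

\begin{document}

\title{A normal maximum principle for forward-backward stochastic Volterra integral equations with regular nonconvex state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
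\maketitle

\noindent\textbf{Abstract.} We study controlled forward-backward stochastic Volterra integral equations in which the free term of the backward equation is one of the controls. At each time the state, viewed as a random variable, must lie in a closed subset of $L^2(\Omega)$, which may be nonconvex and have empty interior. Under a regularity condition on the constraints we prove a normal maximum principle with square integrable multipliers and with global minimum conditions for the free term and the backward state. When the free term is unrestricted, the regularity condition holds for every closed constraint on the backward state, including almost sure, chance and law constraints. When the free term is only required to be nonnegative, it holds for every upward closed one. For the mean constraint of Wei and Xiao with a bounded free term, a uniform Slater condition suffices if the generator does not depend on $Z$. An example shows that otherwise all multipliers may vanish.
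\bigskip

\section{Introduction}

Stochastic Volterra integral equations describe random systems with memory. The backward ones (BSVIEs, for short) were developed by Yong \cite{Y06,Y08} as adjoint equations for the forward ones. They also define dynamic risk measures \cite{Y07}: the free term $\psi(t)$ is a position settled at the final time $T$, and $Y(t)$ is its evaluation at time $t$. In this interpretation one wants to choose $\psi$ so that $Y$ meets a requirement at every time, such as a floor, a bound on the probability of a loss, or a prescribed distribution.

We consider the forward-backward system (FBSVIE, for short)
\begin{equation}\label{state}
\left\{\begin{aligned}
X(t)&=f(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB_s,\\
Y(t)&=\psi(t)+\int_t^Tg(t,s,X(s),Y(s),Z(s,t),u(s))ds-\int_t^TZ(t,s)dB_s,
\end{aligned}\right.
\end{equation}
controlled by the pair $(\psi,u)$, where $\psi$ takes values in a set $\bar K$. The cost to be minimized is
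\begin{equation}\label{cost}
\begin{aligned}
J=E\Big[&\int_0^T\!\!\int_t^Tl(t,s,X(s),Y(s),Z(s,t),u(s))dsdt\\
&+\int_0^T\big(k(t,X(t),Y(t),u(t))+q(\psi(t))\big)dt+h(X(T))\Big].
\end{aligned}
\end{equation}

The closest earlier work is that of Wei and Xiao \cite{WX}. They introduced this problem with convex control sets and the constraint $EY(t)=\rho(t)$, and stated a first order maximum principle. Their multipliers are limits of unit vectors of an infinite dimensional space, and the argument does not prevent the limit from being zero. The nontriviality condition of \cite[Theorem 8]{WX} does not help: it is met by two multipliers $h_0(\cdot)\equiv-\bar h_0$ which cancel each other.

Without state constraints, first order conditions for FBSVIEs were obtained by Wang and Shi \cite{WS} and Shi, Wang and Yong \cite{SWY} for convex control sets, and by Wang and Zhang \cite{WZ} for closed ones. Wang and Yong \cite{WY} and Hamaguchi \cite{H} proved principles of Peng's type \cite{P} for forward equations. Constraints on laws have been studied for controlled diffusions \cite{Pf,Da,BWY}, and state and mixed constraints for deterministic Volterra equations \cite{DO}. We know of no earlier maximum principle for FBSVIEs with almost sure, chance or law constraints on the state.

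Our results go beyond \cite{WX} in three ways.

(i) The constraint is $(X(t),Y(t),u(t))\in S(t)$, where $S(t)$ is a closed set of random variables. Neither $S(t)$ nor $\bar K$ has to be convex. Under the regularity condition (Q$_1$) or (Q$_2$) below, the multipliers are square integrable and the cost multiplier equals one (Theorem \ref{main}). Condition (Q$_1$) holds for every closed constraint on $Y(t)$ if $\bar K=\R^n$, and for every upward closed one if $\bar K=\R^n_+$ (Proposition \ref{global}).

(ii) Under the same conditions we obtain global minimum conditions. The optimal $\psi(t)$ minimizes $q(\cdot)+\langle p(t),\cdot\rangle$ over $\bar K$, where $p$ is the adjoint process, and $Y(t)$ satisfies a Weierstrass condition. This gives new information even for the constraint of \cite{WX}. For instance, when $\bar K=\R^n$ and the data have bounded continuous second derivatives, it yields a pointwise condition on $Z$ (Corollary \ref{peng}).

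(iii) Some qualification is unavoidable. For the mean constraint with bounded $\bar K$, a uniform Slater condition is enough when $g$ does not depend on $Z$ (Corollary \ref{mean}). Example \ref{counter} satisfies this Slater condition and all the hypotheses of \cite{WX}, has $g$ affine in $Z$, and admits only the zero multiplier. For convex problems we characterize the existence of normal multipliers (Theorem \ref{calm}).

As in \cite{WX}, the generator does not depend on $Z(t,s)$ for $s>t$. When $\sigma$ depends on $u$, our condition on $u$ is of first order, so we do not recover the second order terms of \cite{WY,H}.

We use Ekeland's principle \cite{E} and perturb the free term, as in \cite{EPQ,JZ,WX}. We also treat $X$ and $Y$ as independent unknowns and penalize the state equations, an idea that goes back to Balakrishnan \cite{B}. The state itself can then be given a spike variation inside $S(t)$. Our regularity condition, and the use of a radius in the Weierstrass condition, are modeled on the deterministic theory of mixed constraints \cite{CP,LY}. The convexifying effect of conditional expectation behind (ii) is classical \cite{DE}.

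Section 2 collects notation and tools. Section 3 formulates the problem and proves the variational inequality and the maximum principle. Section 4 contains two examples.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\PP)$, with augmented natural filtration $\mathbb F=\{\F_t\}$. We write $E_t=E[\,\cdot\,|\F_t]$.

\subsection{Notations}

To shorten the notation, $X,Y,\psi,u$ all take values in $\R^n$. Put $H_t=L^2(\Omega,\F_t;\R^n)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, whatever the Euclidean range. The space $L^2_{\F_T}=L^2(0,T;H_T)$ has norm $\|\cdot\|_2$, and $\LF$ is its subspace of adapted processes. For $\eta\in H_t$, let $D\eta$ be the integrand in its martingale representation:
\begin{equation}\label{rep}
\eta=E\eta+\int_0^tD_r\eta\,dB_r,\qquad \int_0^t\|D_r\eta\|^2dr\le\|\eta\|^2 .
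\end{equation}

Let $S$ be a closed subset of a Hilbert space. The Clarke tangent cone $T_S(\theta)$ consists of those $\alpha$ such that, whenever $\theta_j\to\theta$ in $S$ and $s_j\downarrow0$, there are $\alpha_j\to\alpha$ with $\theta_j+s_j\alpha_j\in S$. If $S$ is convex, it contains $S-\theta$; see \cite{C}.

\subsection{Backward stochastic Volterra integral equations}

A square integrable adapted solution $(Y,Z)$ of the BSVIE in (\ref{state}) is an \emph{$M$-solution} if $Z(s,t)=D_tY(s)$ for a.e.\ $t<s$. The following result is due to Yong \cite{Y08}; see also \cite[Theorem 2.3]{SWY}.

\begin{lemma}\label{wp}
Let $g(t,s,y,\zeta)$ be measurable, progressively measurable in $s$ and uniformly Lipschitz in $(y,\zeta)$, with $E\int_0^T(\int_t^T|g(t,s,0,0)|ds)^2dt<\infty$. For each $\psi\in L^2_{\F_T}$, the BSVIE with generator $g(t,s,Y(s),Z(s,t))$ and free term $\psi$ has a unique $M$-solution.
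\end{lemma}

By martingale representation, $Y\in\LF$ is the first component of this solution if and only if
\begin{equation}\label{cond}
Y(t)=E_t\Big[\psi(t)+\int_t^Tg(t,s,Y(s),D_tY(s))ds\Big]\quad\text{for a.e. }t.
\end{equation}

\subsection{Two auxiliary lemmas}

\begin{lemma}\label{mix}
Let $t<T$, and let $s_1,\dots,s_M\ge0$ have sum at most $1$. For large $j$ there are disjoint events $A^j_1,\dots,A^j_M\in\F_T$ such that $E_t[\one_{A^j_i}\eta]\to s_iE_t\eta$ in $L^a$ as $j\to\infty$, for all $\eta\in L^a(\Omega,\F_T)$ and $a=1,2$.
\end{lemma}

\begin{proof}
Choose disjoint intervals of standard Gaussian measures $s_i$. Let $A_i^j$ be the event that the first coordinate of $\sqrt j(B_T-B_{T-1/j})$ lies in the $i$-th interval. If $\eta$ is $\F_{T'}$-measurable with $T'<T$, equality holds for large $j$ by independence. Such $\eta$ are dense, and the maps involved are contractions.
\end{proof}

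\begin{lemma}\label{weak}
Let $\Gamma_j\rightharpoonup\Gamma$ in $L^2(0,T;H)$, where $H$ is a Hilbert space. For a.e.\ $t$ the following holds for all $\alpha\in H$ and $c\in\R$: if $(\Gamma_j(t),\alpha)+c\ge-o(1)(1+\|\Gamma_j(t)\|)$ as $j\to\infty$, then $(\Gamma(t),\alpha)+c\ge0$.
\end{lemma}

\begin{proof}
Along a subsequence, $\|\Gamma_j(\cdot)\|$ also converges weakly in $L^2(0,T)$. By Mazur's lemma, suitable convex combinations of the tails of the sequence of pairs $\Gamma_j,\|\Gamma_j(\cdot)\|$ converge for a.e.\ $t$. At such a $t$, take the same combinations of the inequalities.
\end{proof}

\section{Stochastic optimization problem}

\subsection{The problem and the regularity condition}

We assume the following throughout.
\begin{description}
\item[(A$_1$)] The random functions $b,\sigma,g,l,k$ are jointly measurable and progressively measurable in their last time argument, and $h$ is $\F_T\otimes\mathcal B(\R^n)$-measurable. All are continuously differentiable in $(x,y,\zeta,v)$, where $v\in\R^n$ is the control variable. The derivatives of $b,\sigma,g$ are bounded, and those of $l,k,h$ are bounded by $L(1+|x|+|y|+|\zeta|+|v|)$. The function $q:\bar K\to\R$ satisfies $|q(a)-q(a')|\le L(1+|a|+|a'|)|a-a'|$.
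\item[(A$_2$)] $f\in\LF$ and $f(T)\in H_T$. The values of $l,k,h$ at the origin are integrable. The function
\[
t\mapsto E\Big[\Big(\int_0^t|b(t,s,0)|ds\Big)^2+\int_0^t|\sigma(t,s,0)|^2ds+\Big(\int_t^T|g(t,s,0)|ds\Big)^2\Big]
\]
is integrable on $[0,T]$ and finite at $T$.
\item[(A$_3$)] $\bar K\subset\R^n$ is closed. The sets $S(t)\subset H_t^3$ are closed, and their graph is a Borel subset of $[0,T]\times H_T^3$.
\end{description}
By a standard contraction argument and Lemma \ref{wp}, (\ref{state}) has a unique solution for each $(\psi,u)\in L^2_{\F_T}\times\LF$. The value $X(T)$ is defined by the forward equation at $t=T$. Put $\K=\{\xi\in H_T:\xi\in\bar K\text{ a.s.}\}$. The problem is
\begin{equation}\label{problem}
\text{minimize }J\quad\text{subject to}\quad\psi(t)\in\K,\quad\theta(t):=(X(t),Y(t),u(t))\in S(t)\quad\text{for a.e. }t.
\end{equation}
The problem of \cite{WX}, with closed control sets, corresponds to
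\begin{equation}\label{WXset}
S(t)=H_t\times\{y\in H_t:Ey=\rho(t)\}\times U(t),
\end{equation}
where $U(t)=\{v\in H_t:v\in K\text{ a.s.}\}$ and $K,\bar K$ are convex. Their objective is $-J$, with the term $l_1$ absorbed in $k$ by Fubini's theorem. Their constraint on $\int_0^TEY(t)dt$ follows from $EY=\rho$.

In any Hilbert space, $\varrho(a,a')=\big|(1+|a|)a-(1+|a'|)a'\big|$ is a metric, and
\begin{equation}\label{rho}
\tfrac12(1+|a|+|a'|)|a-a'|\le\varrho(a,a')\le(1+|a|+|a'|)|a-a'|.
\end{equation}
The lower bound follows from $2\langle|a|a-|a'|a',a-a'\rangle=(|a|+|a'|)\big(|a-a'|^2+(|a|-|a'|)^2\big)$. Let $d_0$ be the metric $\varrho$ of the Hilbert space $H_T^3$. For $\xi,\xi'\in H_T$ let $d_1(\xi,\xi')=E\varrho(\xi,\xi')$, with $\varrho$ computed in $\R^n$.

Fix an admissible pair $(\psi^*,u^*)$, with state $(X^*,Y^*,Z^*)$, cost $J^*$ and $\theta^*=(X^*,Y^*,u^*)$. Let $U(t)$ be the projection of $S(t)$ on its third factor, and set
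\[
w^*(t)=Y^*(t)-E_t\psi^*(t),\qquad\delta_t(y,\xi)=\|y-Y^*(t)\|+d_1(\xi,\psi^*(t)).
\]
The next condition says that a change in the integral term of (\ref{cond}) can be absorbed by a proportional change of $Y(t)$ and $\psi(t)$.

\begin{definition}\label{regdef}
Let $r_0,R\in(0,\infty]$. The constraints are \emph{$(r_0,R)$-regular} if there is a constant $\kappa$ with the following property for a.e.\ $t$. Let $(x,y,v)\in S(t)$ and $\xi\in\K$ satisfy $\delta_t(y,\xi)<2R$. Let $x',w\in H_t$ with $\|w-w^*(t)\|<r_0$, let $v'\in U(t)$, and put
\[
\Delta=\|x'-x\|+\|v'-v\|+\|y-E_t\xi-w\|.
\]
Then for every $\tau>0$ there are $y'\in H_t$ and $\xi'\in\K$ with $(x',y',v')\in S(t)$ and
\[
\|y'-E_t\xi'-w\|\le\tau,\qquad\|y'-y\|\le\kappa\Delta,\qquad d_1(\xi',\xi)\le\kappa(1+\|\xi\|+\Delta)\Delta .
\]
\end{definition}

We use it in a global and in a local form.
\begin{description}
\item[(Q$_1$)] The constraints are $(r_0,R)$-regular with $r_0=R=\infty$.
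\item[(Q$_2$)] The constraints are $(r_0,R)$-regular for some finite $r_0,R$. Moreover $S(t)=H_t\times\CC(t)\times U(t)$, the generator $g$ does not depend on $\zeta$, and $\|\psi^*(\cdot)\|$ is essentially bounded.
\end{description}

\begin{proposition}\label{global}
Let $S(t)=\{(x,y,v)\in H_t^3:v\in U(t),\ y-\varphi(t,x,v)\in\CC(t)\}$, where $\varphi(t,\cdot,\cdot):H_t^2\to H_t$ is Lipschitz uniformly in $t$. Then {\rm(Q$_1$)} holds in each of the following cases:

{\rm(i)} $\bar K=\R^n$, and $\CC(t)$ is arbitrary;

{\rm(ii)} $\CC(t)=H_t$, and $\bar K$ is arbitrary;

{\rm(iii)} $\bar K+\R^n_+\subset\bar K$, and $\CC(t)$ is upward closed, that is, $\CC(t)+\eta\subset\CC(t)$ for all $\eta\in H_t$ with $\eta\ge0$.
\end{proposition}

\begin{proof}
Put $\tilde y=y+\varphi(t,x',v')-\varphi(t,x,v)$ and $\eta=\tilde y-E_t\xi-w\in H_t$, so that $\|\eta\|\le C\Delta$. Write $\eta=\eta_1-\eta_2$, where the pair $\eta_1,\eta_2$ is $\eta,0$ in case (i), $0,-\eta$ in case (ii) and $\eta^+,\eta^-$ in case (iii). Take $\xi'=\xi+\eta_1$ and $y'=\tilde y+\eta_2$. Then $y'-E_t\xi'=w$, and the bounds follow from (\ref{rho}).
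\end{proof}

Case (i) allows us to prescribe the law of $Y(t)$, or to confine $Y(t)$ almost surely to any closed set. Case (iii) allows $\psi\ge0$ together with $Y(t)\ge X(t)$ a.s., or with $\PP(Y(t)\ge X(t))\ge\alpha$.

\begin{proposition}\label{slater}
Let $S(t)$ have the form (\ref{WXset}), with any closed $U(t)$. Suppose that
\begin{equation}\label{Sl}
\operatorname*{ess\,sup}_t\|\psi^*(t)\|<\infty,\qquad\operatorname*{ess\,inf}_t\operatorname{dist}\big(E\psi^*(t),\R^n\setminus\co\bar K\big)>0 .
\end{equation}
Then there is $r_0>0$ such that the constraints are $(r_0,R)$-regular for every finite $R$.
\end{proposition}

\begin{proof}
Let $3r_0$ be less than the infimum in (\ref{Sl}). For a.e.\ $t$, the balls of radius $2r_0$ about $E\psi^*(t)$ lie in one compact subset of the interior of $\co\bar K$. Hence they lie in $\co\{a_1,\dots,a_M\}$ for finitely many fixed $a_i\in\bar K$.

Take data as in Definition \ref{regdef}. By (\ref{rho}), $\|\xi\|$ is bounded by a constant depending on $R$. Put $c=\rho(t)-Ew$ and $\ell=|c-E\xi|$. Then $|c-E\psi^*(t)|<r_0$ and $\ell\le\Delta$. If $\ell=0$, take $\xi'=\xi$ and $y'=w+E_t\xi$. Otherwise put $s=\ell/(\ell+r_0)$, and write $a=c+r_0(c-E\xi)/\ell$ as a convex combination $\sum_i\alpha_ia_i$. Note that $(1-s)E\xi+sa=c$. With the events of Lemma \ref{mix} for $s_i=s\alpha_i$, define
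\[
\xi_j=\xi+\sum_i\one_{A_i^j}(a_i-\xi)\in\K,\qquad y_j=w+E_t\xi_j+c-E\xi_j .
\]
Then $Ey_j=\rho(t)$ and $E\xi_j\to c$. Moreover $E_t(\xi_j-\xi)\to s(a-E_t\xi)$ and $d_1(\xi_j,\xi)\to s\sum_i\alpha_id_1(a_i,\xi)$. Since $s\le\Delta/r_0$, the pair $y_j,\xi_j$ has the required properties for large $j$.
\end{proof}

\subsection{Residuals and duality}

Let $\ZZ$ be the set of all $z=(\theta,\psi,\chi)\in(\LF)^3\times L^2_{\F_T}\times H_T$ with $\theta(t)=(X(t),Y(t),u(t))\in S(t)$ and $\psi(t)\in\K$ for a.e.\ $t$. Its elements need not solve (\ref{state}). Define $J(z)$ by (\ref{cost}), with $D_tY(s)$ in place of $Z(s,t)$ and $\chi$ in place of $X(T)$. Put $z^*=(\theta^*,\psi^*,X^*(T))$ and
\[
\mathsf d(z,z')=\int_0^T\big[d_0(\theta(t),\theta'(t))+d_1(\psi(t),\psi'(t))\big]dt+\|\chi-\chi'\|.
\]
The set $\ZZ$ is closed. By (\ref{rho}), $\mathsf d$ is a complete metric on it and induces the norm topology.

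For $\theta=(x,y,v)\in H_t^3$ write
\[
g[r,t;\theta]=g(r,t,x,y,D_ry,v)-g(r,t,X^*(t),Y^*(t),Z^*(t,r),u^*(t)),
\]
and define $b[r,t;\theta]$, $\sigma[r,t;\theta]$, $l[r,t;\theta]$, $k[t;\theta]$ in the same way. The residual $e(z)=(e_1,e_2,e_3)\in\LF\times\LF\times H_T$ is given by
\begin{align*}
e_1(t)&=X^*(t)-X(t)+\int_0^tb[t,s;\theta(s)]ds+\int_0^t\sigma[t,s;\theta(s)]dB_s,\\
e_2(t)&=w^*(t)-\big(Y(t)-E_t\psi(t)\big)+E_t\int_t^Tg[t,s;\theta(s)]ds,\\
e_3&=X^*(T)-\chi+\int_0^Tb[T,s;\theta(s)]ds+\int_0^T\sigma[T,s;\theta(s)]dB_s .
\end{align*}
Both $J$ and $e$ are continuous on $\ZZ$. By (\ref{cond}), $e(z)=0$ exactly when $z$ consists of an admissible pair and its state, with $\chi=X(T)$.

For $\lambda\ge0$ and $\mu=(m,p,\pi)\in\LF\times\LF\times H_T$, define the Hamiltonian and the Lagrangian
\begin{align*}
\HH(t,\theta)={}&\lambda E\Big[k[t;\theta]+\int_0^tl[r,t;\theta]dr\Big]+\int_0^t\big(p(r),g[r,t;\theta]\big)dr+\big(\pi,b[T,t;\theta]\big)\\
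&+\big(D_t\pi,\sigma[T,t;\theta]\big)+\int_t^T\Big\{\big(m(r),b[r,t;\theta]\big)+\big(D_tm(r),\sigma[r,t;\theta]\big)\Big\}dr,\\
\LL(t,\theta,\xi)={}&\HH(t,\theta)+\lambda E[q(\xi)-q(\psi^*(t))]-\big(m(t),x-X^*(t)\big)-\big(p(t),y-E_t\xi-w^*(t)\big).
\end{align*}
Fubini's theorem and It\^o's isometry give the duality identity
\begin{equation}\label{dual}
\lambda(J(z)-J^*)+\langle\mu,e(z)\rangle=\int_0^T\LL(t,\theta(t),\psi(t))dt+\lambda E[h(\chi)-h(X^*(T))]-(\pi,\chi-X^*(T)),
\end{equation}
whose derivation does not use the constraint $\theta(t)\in S(t)$. By (A$_1$), (\ref{rep}) and dominated convergence, $\HH(t,\cdot)$ is continuously differentiable on $H_t^3$ for a.e.\ $t$, and
\begin{equation}\label{grad}
\|\HH_y\|\le C\big[\lambda(1+\|\theta\|)+P(t)\big],\qquad\|\HH_x\|+\|\HH_v\|\le C\big[\lambda(1+\|\theta\|)+P(t)+Q(t)\big],
\end{equation}
where
\[
P(t)=\Big(\int_0^t\|p(r)\|^2dr\Big)^{1/2},\qquad Q(t)=\|\pi\|+\|D_t\pi\|+\int_t^T\big(\|m(r)\|+\|D_tm(r)\|\big)dr .
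\]

\begin{lemma}\label{gron}
Let $A\in L^2(0,T)$. If $\|p(t)\|\le A(t)+C_0P(t)$ a.e., then $\|p\|_2\le C\|A\|_2$. If $\|m(t)\|\le A(t)+C_0Q(t)$ a.e., then $\|m\|_2\le C(\|A\|_2+\|\pi\|)$. Here $C$ depends only on $C_0$ and $T$.
\end{lemma}

\begin{proof}
The first claim is Gronwall's inequality for $P^2$. For the second we use a weighted norm, as in \cite{SWY}. The Cauchy--Schwarz inequality and (\ref{rep}) give
\begin{align*}
\int_0^Te^{\gamma t}\Big(\int_t^T(\|m(r)\|+\|D_tm(r)\|)dr\Big)^2dt&\le\frac1\gamma\int_0^T\!\!\int_t^Te^{\gamma r}(\|m(r)\|+\|D_tm(r)\|)^2drdt\\
&\le\frac{2(T+1)}\gamma\int_0^Te^{\gamma r}\|m(r)\|^2dr .
\end{align*}
Square the assumed inequality, integrate against $e^{\gamma t}$, and take $\gamma$ large.
\end{proof}

\subsection{Variational inequality}

\begin{lemma}[Ekeland \cite{E}]\label{ek}
Let $F:V\to[0,\infty]$ be lower semicontinuous on a complete metric space $(V,\mathsf d)$, and let $F(z^*)\le\eps$. Then there is $z^\eps$ with $\mathsf d(z^\eps,z^*)\le\sqrt\eps$ which minimizes $F+\sqrt\eps\,\mathsf d(\cdot,z^\eps)$ on $V$.
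\end{lemma}

Under (Q$_2$) we must keep the approximate minimizers in the region where regularity holds. For this purpose we allow the penalty
\[
\Pi(t,\theta,\xi)=\Lambda\big(1+\|\theta\|+\|\theta^*(t)\|\big)\big(\delta_t(y,\xi)-R\big)^+,\qquad\Lambda\ge0,\quad R\in(0,\infty],
\]
which vanishes if $R=\infty$. The next theorem requires no regularity.

\begin{theorem}\label{vi}
Assume {\rm(A$_1$)--(A$_3$)} and let $(\psi^*,u^*)$ be optimal. For each $\eps\in(0,1)$ there are $z^\eps=(\theta^\eps,\psi^\eps,\chi^\eps)\in\ZZ$, $\lambda\ge0$ and $N>0$ such that, with $\mu=(m,p,\pi)=Ne(z^\eps)$,
\[
\mathsf d(z^\eps,z^*)\le\sqrt\eps,\qquad\lambda^2+\|\mu\|^2=1,\qquad\|\pi-\lambda h_x(\chi^\eps)\|\le\sqrt\eps,
\]
and, for a.e.\ $t$ and all $(\theta,\xi)\in S(t)\times\K$,
\begin{equation}\label{VI}
(\LL+\Pi)(t,\theta,\xi)-(\LL+\Pi)(t,\theta^\eps(t),\psi^\eps(t))+\frac N2\Sigma+\sqrt\eps\big[d_0(\theta,\theta^\eps(t))+d_1(\xi,\psi^\eps(t))\big]\ge0 .
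\end{equation}
Here $\hat x=x-X^\eps(t)$, $\hat w=(y-E_t\xi)-(Y^\eps(t)-E_t\psi^\eps(t))$, $\hat\sigma(r,t)=\sigma[r,t;\theta]-\sigma[r,t;\theta^\eps(t)]$ and
\[
\Sigma=\|\hat x\|^2+\|\hat w\|^2+\int_t^T\|\hat\sigma(r,t)\|^2dr+\|\hat\sigma(T,t)\|^2 .
\]
\end{theorem}

\begin{proof}
Set
\[
F_0(z)=\big\{[(J(z)-J^*+\eps)^+]^2+\|e(z)\|^2\big\}^{1/2},\qquad F(z)=F_0(z)+\int_0^T\Pi(t,\theta(t),\psi(t))dt .
\]
Optimality gives $F_0>0$. Also $F(z^*)=\eps$, and $F$ is lower semicontinuous by Fatou's lemma. Take $z^\eps$ from Lemma \ref{ek}, and put $N=1/F_0(z^\eps)$ and $\lambda=N(J(z^\eps)-J^*+\eps)^+$. Then $\lambda^2+\|\mu\|^2=1$. With $\hat J=J(z)-J(z^\eps)$ and $\hat e=e(z)-e(z^\eps)$, we have
\begin{equation}\label{upper}
F_0(z)-F_0(z^\eps)\le\frac N2\big(F_0(z)^2-F_0(z^\eps)^2\big)\le\lambda\hat J+\langle\mu,\hat e\rangle+\frac N2\big(\hat J^2+\|\hat e\|^2\big).
\end{equation}
Varying only $\chi$ and using (\ref{dual}), we obtain $\|\pi-\lambda h_x(\chi^\eps)\|\le\sqrt\eps$.

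Let $\theta(\cdot)$ be a measurable selection of $S$, and let $\xi\in\K$. Let $I$ be a measurable subset of the set $I_c$ of times at which $\theta,\theta^\eps,\theta^*,\psi^\eps,\psi^*$ all have norm at most $c$. Define $z$ by replacing $(\theta^\eps(t),\psi^\eps(t))$ with $(\theta(t),\xi)$ for $t\in I$. We keep $\eps$ and $c$ fixed and let $|I|\to0$. Then $\hat J=O(|I|)$, and $\hat e$ is the sum of three parts.
\begin{itemize}
\item The local part $(-\one_I\hat x,-\one_I\hat w,0)$ is supported on $I$ and bounded in $L^2(\Omega)$, uniformly in $t$.
\item The It\^o integrals have $L^2(\Omega)$ norm $O(|I|^{1/2})$, uniformly in $t$.
\item The Lebesgue integrals have norm $O(|I|)$ in $\LF\times\LF\times H_T$. For the one containing $g$, Minkowski's inequality and (\ref{rep}) give the bound
\[
\int_I\Big(\int_0^s\|g[t,s;\theta(s)]-g[t,s;\theta^\eps(s)]\|^2dt\Big)^{1/2}ds\le C\int_I\|\theta(s)-\theta^\eps(s)\|ds .
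\]
\end{itemize}
Thus all products between different parts are $O(|I|^{3/2})$, and It\^o's isometry gives $\|\hat e\|^2=\int_I\Sigma\,dt+O(|I|^{3/2})$. By the minimality of $z^\eps$, (\ref{upper}) and (\ref{dual}), the integral over $I$ of the left side of (\ref{VI}) is at least $-O(|I|^{3/2})$. Since $I\subset I_c$ and $c$ are arbitrary, (\ref{VI}) holds at $(\theta(t),\xi)$ for a.e.\ $t$.

By (A$_3$) and Castaing's theorem \cite[Theorem 8.1.4]{AF}, there are countably many Lebesgue measurable selections whose values are dense in $S(t)$ for a.e.\ $t$. The set $\K$ is separable, and the left side of (\ref{VI}) is continuous in $(\theta,\xi)$. The theorem follows.
\end{proof}

\subsection{Maximum principle}

In the statements below, $\HH$ is formed with $\lambda=1$ and $\pi=h_x(X^*(T))$. Its gradient at $\theta^*(t)$ has the components
\begin{align*}
\HH^*_x(t)&=E_t\Big[k_x+\int_0^t\big(l_x+g_x^\top p(r)\big)dr+\int_t^T\big(b_x^\top m(r)+\sigma_x^\top D_tm(r)\big)dr+b_x(T,t)^\top\pi+\sigma_x(T,t)^\top D_t\pi\Big],\\
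\HH^*_y(t)&=k_y+\int_0^t\big(l_y+g_y^\top p(r)\big)dr+\int_0^tE_r\big[l_\zeta+g_\zeta^\top p(r)\big]dB_r,
\end{align*}
and $\HH^*_v(t)$, which is $\HH^*_x(t)$ with $v$ in place of $x$. The derivatives are evaluated at $\theta^*(t)$ and $Z^*(t,r)$, with time arguments $(r,t)$ under the integrals.

\begin{theorem}\label{main}
Assume {\rm(A$_1$)--(A$_3$)}. Let $(\psi^*,u^*)$ be optimal for (\ref{problem}), and let {\rm(Q$_1$)} or {\rm(Q$_2$)} hold. Then there are $m,p\in\LF$ such that the following hold for a.e.\ $t$.

{\rm(a)} Almost surely,
\[
q(\psi^*(t))+\langle p(t),\psi^*(t)\rangle=\min_{a\in\bar K}\{q(a)+\langle p(t),a\rangle\}.
\]

{\rm(b)} For all $(\alpha_1,\alpha_2,\alpha_3)\in T_{S(t)}(\theta^*(t))$,
\[
\big(\HH_x^*(t)-m(t),\alpha_1\big)+\big(\HH_y^*(t)-p(t),\alpha_2\big)+\big(\HH_v^*(t),\alpha_3\big)\ge0 .
\]

{\rm(c)} Let $\theta=(X^*(t),y,v)\in S(t)$ and $\xi\in\K$ satisfy $y-E_t\xi=w^*(t)$ and $\delta_t(y,\xi)<R$; the last restriction is void under {\rm(Q$_1$)}. If $v=u^*(t)$, or if $\sigma$ does not depend on the control, then
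\[
\HH(t,\theta)+Eq(\xi)\ge\HH(t,\theta^*(t))+Eq(\psi^*(t)).
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{vi} with the radius $R$ of the regularity condition. Under (Q$_1$) we have $\Pi=0$. Under (Q$_2$), $\Lambda$ is chosen in Step 1. As $\eps\to0$ we have $z^\eps\to z^*$ and $e(z^\eps)\to0$. Let $e_2$ be the second component of $e(z^\eps)$, and put
\begin{gather*}
\lambda'=\lambda+\sqrt\eps,\qquad\delta^\eps(t)=\delta_t(Y^\eps(t),\psi^\eps(t)),\qquad w^\eps(t)=w^*(t)+E_t\int_t^Tg[t,s;\theta^\eps(s)]ds,\\
M_\eps(t)=1+\|\theta^\eps(t)\|+\|\theta^*(t)\|+\|\psi^\eps(t)\|+\|e_2(t)\| .
\end{gather*}
Then $\delta^\eps\to0$ in $L^1(0,T)$, and $M_\eps$ converges in $L^2(0,T)$. Constants below do not depend on $\eps$ or $t$, and we often omit the argument $t$.

For $\theta=(x,y,u^\eps(t))\in S(t)$ and $\xi\in\K$, inequalities (\ref{VI}), (\ref{grad}) and (\ref{rho}) give
\begin{equation}\label{basic}
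\begin{aligned}
(m,\hat x)+(p,\hat w)-\frac N2\Sigma\le{}&C\big[\lambda'(1+\|\theta\|+\|\theta^\eps\|)+P\big]\|\theta-\theta^\eps\|+CQ\|\hat x\|\\
&+C\lambda'd_1(\xi,\psi^\eps)+\Pi(t,\theta,\xi)-\Pi(t,\theta^\eps,\psi^\eps),
\end{aligned}
\end{equation}
with $C$ independent of $\Lambda$. Suppose that $x=X^\eps(t)$ and that $y-E_t\xi$ tends to $w^\eps(t)$. Then $\Sigma=\|\hat w\|^2$ and $\hat w\to e_2(t)$. Since $p=Ne_2$,
\begin{equation}\label{gain}
\text{the left side of (\ref{basic}) tends to }\tfrac12\|p(t)\|\,\|e_2(t)\| .
\end{equation}

\textbf{Step 1. Under (Q$_2$), $\delta^\eps<2R$ a.e.\ for small $\eps$.} Because $g$ does not depend on $\zeta$,
\begin{equation}\label{unif}
\operatorname*{ess\,sup}_t\|w^\eps(t)-w^*(t)\|\le C\|\theta^\eps-\theta^*\|_2\to0 .
\end{equation}
Apply regularity at $(X^\eps,Y^*,u^\eps)\in S(t)$ and $\psi^*$, with $x'=X^\eps$, $v'=u^\eps$ and $w=w^\eps$. For small $\eps$, uniformly in $t$, the resulting pairs satisfy $\delta_t(y,\xi)\le\min\{R,1\}$, so $\Pi$ vanishes at them. Insert them in (\ref{basic}) and let $\tau\to0$. Using (\ref{gain}), $\lambda'\le2$ and $P\le1$, we get
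\[
\Pi(t,\theta^\eps,\psi^\eps)\le C_1(1+\|\theta^\eps\|+\|\theta^*\|)(\delta^\eps+R),
\]
with $C_1$ independent of $\Lambda$. Choose $\Lambda=4C_1$. Then $4(\delta^\eps-R)\le\delta^\eps+R$, which proves the claim. By (\ref{rho}) and (\ref{unif}), $\|\psi^\eps(t)\|$ and $\|e_2(t)\|$ are therefore uniformly bounded.

\textbf{Step 2. The bound on $p$.} Apply regularity at $(\theta^\eps,\psi^\eps)$, with $x'=X^\eps$, $v'=u^\eps$ and $w=w^\eps$. Under (Q$_2$) this is allowed by Step 1 and (\ref{unif}). Here $\Delta=\|e_2(t)\|$. The terms on the right of (\ref{basic}) not involving $\Pi$ are at most $C(\lambda'M_\eps+P)\Delta$.

Under (Q$_2$), the resulting pairs satisfy $|\delta_t(y,\xi)-\delta^\eps|\le C_2\Delta$. Hence the increment of $\Pi$ is at most $CM_\eps\Delta$, and it vanishes outside
\[
I^\eps=\{t:\delta^\eps(t)+C_2\|e_2(t)\|\ge R\}.
\]
Under (Q$_1$) put $I^\eps=\emptyset$. In both cases $|I^\eps|\to0$, so $\|M_\eps\one_{I^\eps}\|_2\to0$. By (\ref{gain}),
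\[
\|p(t)\|\le C(\lambda'+\one_{I^\eps}(t))M_\eps(t)+CP(t).
\]
This also holds when $\Delta=0$, since then $p(t)=0$. Lemma \ref{gron} gives $\|p\|_2\le C\lambda+o(1)$.

\textbf{Step 3. The bound on $m$.} If $m(t)\ne0$, take $x=X^\eps+s\,m(t)/\|m(t)\|$ with $s>0$. Under (Q$_2$) keep $y=Y^\eps$ and $\xi=\psi^\eps$; the increment of $\Pi$ is then at most $\Lambda Rs\one_{I^\eps}$. Under (Q$_1$) obtain $y,\xi$ from regularity at $(\theta^\eps,\psi^\eps)$, with $x'=x$, $v'=u^\eps$, $w=Y^\eps-E_t\psi^\eps$ and $\tau=s^2$. In both cases $\|\hat w\|\le s^2$ and $\Sigma=O(s^2)$. Divide (\ref{basic}) by $s$ and let $s\to0$:
\[
\|m(t)\|\le C(\lambda'+\one_{I^\eps}(t))M_\eps(t)+C\|p\|_2+CQ(t).
\]
Since $\|\pi\|\le C\lambda'$, Lemma \ref{gron} and Step 2 give $\|\mu\|\le C\lambda+o(1)$. As $\lambda^2+\|\mu\|^2=1$, it follows that $\liminf_{\eps\to0}\lambda>0$.

\textbf{Step 4. Passage to the limit.} Divide (\ref{VI}) by $\lambda$. It then holds with cost multiplier $1$, with bounded multipliers $\mu^\eps=(m^\eps,p^\eps,\pi^\eps)$, with new values of $N$ and $\Lambda$, and with a number $\eps'\to0$ in place of $\sqrt\eps$. Call the corresponding Hamiltonian $\HH^\eps$. Along a sequence $\eps\to0$ we have $m^\eps\rightharpoonup m$ and $p^\eps\rightharpoonup p$ in $\LF$, and $\pi^\eps\to h_x(X^*(T))$. We may also assume $(\theta^\eps(t),\psi^\eps(t))\to(\theta^*(t),\psi^*(t))$ for a.e.\ $t$. For such $t$ and small $\eps$ we have $\delta^\eps(t)<R$, so $\Pi$ plays no part in the variations below.

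\emph{Proof of} (a). Fix $\xi\in\K$ and a small $s>0$, and take the events $A^j$ of Lemma \ref{mix} with $s_1=s$. In (\ref{VI}) use $\theta=\theta^\eps(t)$ and $\psi^\eps(t)+\one_{A^j}(\xi-\psi^\eps(t))\in\K$. Let $j\to\infty$, so that $\Sigma\to s^2\|E_t(\xi-\psi^\eps(t))\|^2$. Dividing by $s$ and letting $s\to0$ yields
\[
E[q(\xi)-q(\psi^\eps(t))]+\big(p^\eps(t),\xi-\psi^\eps(t)\big)\ge-\eps'd_1(\xi,\psi^\eps(t)).
\]
By Lemma \ref{weak}, for a.e.\ $t$ we have $E[q(\xi)-q(\psi^*(t))]+(p(t),\xi-\psi^*(t))\ge0$ for all $\xi\in\K$. Now take $\xi=a\one_A+\psi^*(t)\one_{A^c}$, with $A\in\F_T$ arbitrary and $a$ in a countable dense subset of $\bar K$.

\emph{Proof of} (b). Put
\[
\Gamma^\eps(t)=\nabla\HH^\eps(t,\theta^\eps(t))-(m^\eps(t),p^\eps(t),0),\qquad\Gamma(t)=\nabla\HH(t,\theta^*(t))-(m(t),p(t),0).
\]
Then $\Gamma^\eps\rightharpoonup\Gamma$ in $(\LF)^3$. To see this, test against a fixed $\alpha\in(\LF)^3$. The cost terms converge by (A$_1$). Every other term pairs one of the weakly convergent sequences $m^\eps,Dm^\eps,p^\eps,\pi^\eps,D\pi^\eps$ with a derivative of $b,\sigma$ or $g$ applied to $\alpha$ or $D\alpha$. This second factor converges strongly, because the derivatives are bounded and converge in measure.

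Fix $t$ and use (\ref{VI}) with $\xi=\psi^\eps(t)$. Since $\Sigma\le C\|\theta-\theta^\eps(t)\|^2$,
\[
\big(\Gamma^\eps(t),\theta-\theta^\eps(t)\big)\ge-\eps'\big(3+2\|\theta^\eps(t)\|\big)\|\theta-\theta^\eps(t)\|
\]
for all $\theta\in S(t)$ in some ball about $\theta^\eps(t)$. Given $\alpha\in T_{S(t)}(\theta^*(t))$, choose $s_\eps\downarrow0$ with $s_\eps(1+\|\alpha\|)$ less than the radius of that ball. There are $\alpha_\eps\to\alpha$ with $\theta^\eps(t)+s_\eps\alpha_\eps\in S(t)$. Hence $(\Gamma^\eps(t),\alpha)\ge-o(1)(1+\|\Gamma^\eps(t)\|)$, and Lemma \ref{weak} gives (b).

\emph{Proof of} (c). Fix $t$ and $(\theta,\xi)$ as in (c). Apply regularity at this point, with $x'=X^\eps(t)$ and $w=Y^\eps(t)-E_t\psi^\eps(t)$. Take $v'=u^\eps(t)$ if $v=u^*(t)$, and $v'=v$ otherwise. Then $w\to w^*(t)$ and $\Delta\to0$, so the resulting points $(\theta_\eps,\xi_\eps)$ converge to $(\theta,\xi)$. At these points $\hat x=0$ and $\hat\sigma=0$, and $\Pi=0$ for small $\eps$. Choose $\tau$ so that $\|p^\eps(t)\|\tau+N\tau^2\le\eps$. Then (\ref{VI}) gives
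\[
\HH^\eps(t,\theta_\eps)-\HH^\eps(t,\theta^\eps(t))+E[q(\xi_\eps)-q(\psi^\eps(t))]\ge-o(1).
\]
The terms containing $\sigma$ cancel here, and they vanish in $\HH(t,\theta)$. In the remaining terms, $p^\eps$ and $m^\eps$ are integrated in $r$ against functions that converge strongly in $L^2(dr\times d\PP)$. So we may pass to the limit at this fixed $t$, which proves (c).
\end{proof}

We now return to the constraint of \cite{WX}.

\begin{corollary}\label{mean}
Assume {\rm(A$_1$)--(A$_3$)}, let $S(t)$ have the form (\ref{WXset}), and let $(\psi^*,u^*)$ be optimal. Suppose either that $\bar K=\R^n$, or that $g$ does not depend on $\zeta$ and (\ref{Sl}) holds. Then there are $m,p\in\LF$ and a deterministic $h_0\in L^2(0,T;\R^n)$ satisfying the adjoint equations
\begin{equation}\label{adj}
m(t)=\HH_x^*(t),\qquad p(t)=h_0(t)+\HH_y^*(t),
\end{equation}
such that {\rm(a)}, {\rm(b)} and {\rm(c)} hold with $R=\infty$. If $U(t)$ consists of the variables with values in a closed convex set $K$, then $\langle\HH_v^*(t),v-u^*(t)\rangle\ge0$ for all $v\in K$, a.e., a.s.
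\end{corollary}

\begin{proof}
Theorem \ref{main} applies by Propositions \ref{global} and \ref{slater}. The tangent cone is $H_t\times\{\alpha\in H_t:E\alpha=0\}\times T_{U(t)}(u^*(t))$, so (b) gives (\ref{adj}) and the inequality for $u^*$.

It remains to remove the radius in the second case. For each finite $R$, the set $\mathcal M_R$ of pairs $m,p$ satisfying (a), (b), (c) is nonempty, convex and closed in $(\LF)^2$, and it decreases as $R$ grows. We show that it is bounded. With the points $a_i$ from the proof of Proposition \ref{slater}, (a) gives $(p(t),\psi^*(t)-a)\le C$ for all $a\in\co\{a_i\}$. If $Ep(t)\ne0$, take $a=E\psi^*(t)-r_0Ep(t)/|Ep(t)|$. This gives $|Ep(t)|\le C(1+\|p(t)-Ep(t)\|)$. By (\ref{adj}) and (\ref{grad}), $\|p(t)-Ep(t)\|\le C(1+\|\theta^*(t)\|+P(t))$. Lemma \ref{gron} now bounds $p$, and then $m$. By weak compactness, the sets $\mathcal M_R$ have a common point.
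\end{proof}

Condition (c) is itself a control problem, whose control is the integrand $Dy$. A spike variation of this integrand, in the manner of Peng \cite{P}, gives a condition in two time variables.

\begin{corollary}\label{peng}
In Corollary \ref{mean} let $\bar K=\R^n$. Suppose that $q$ is twice continuously differentiable, that $k,l,g$ are so in $y$, and that these second derivatives are bounded. Put
\begin{gather*}
\Phi(r,t,y,\zeta)=l(r,t,X^*(t),y,\zeta,u^*(t))+\langle p(r),g(r,t,X^*(t),y,\zeta,u^*(t))\rangle,\\
\Theta(t)=q''(\psi^*(t))+k_{yy}(t,\theta^*(t))+\int_0^t\Phi^*_{yy}(r,t)dr,
\end{gather*}
where the star on $\Phi$ means evaluation at $Y^*(t),Z^*(t,r)$. Then for each $\zeta\in\R^{n\times d}$ and a.e.\ $r<t$,
\[
E_r\Big[\Phi(r,t,Y^*(t),Z^*(t,r)+\zeta)-\Phi^*(r,t)-\langle\Phi^*_\zeta(r,t),\zeta\rangle+\tfrac12\langle\Theta(t)\zeta,\zeta\rangle\Big]\ge0\quad\text{a.s.}
\]
\end{corollary}

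\begin{proof}
Fix $t$, and let $W(r)$ be the sum of the first three terms in the bracket. By (c), the function
\[
\Psi(\alpha)=\HH\big(t,\theta^*(t)+(0,\alpha,0)\big)+E[q(\psi^*(t)+\alpha)-q(\psi^*(t))]
\]
is nonnegative for centered $\alpha\in H_t$. Since $\Psi(0)=0$, also $\Psi'(0)\alpha=0$ for such $\alpha$. Take $\alpha=\one_A\zeta(B_{r+\tau}-B_r)$ with $A\in\F_r$ and $r+\tau<t$, so that $D\alpha=\one_A\one_{(r,r+\tau]}\zeta$. Changing first the argument $y$ and then the argument $\zeta$ gives
\[
0\le\Psi(\alpha)-\Psi'(0)\alpha=\tfrac12E\langle\Theta(t)\alpha,\alpha\rangle+\int_r^{r+\tau}E[\one_AW(s)]ds+o(\tau).
\]
There are two error terms. The Taylor remainder in $y$ is $o(\tau)$, because the second derivatives are dominated by $C(1+\int_0^t|p(s)|ds)\in L^2(\Omega)$ and $E|\alpha|^4=O(\tau^2)$. Replacing $Y^*(t)+\alpha$ by $Y^*(t)$ on $(r,r+\tau]$ costs at most $C_{t,\zeta}\|\alpha\|\int_r^{r+\tau}(1+\|p(s)\|+\|Z^*(t,s)\|)ds=o(\tau)$.

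Since $E_{r+\tau}\Theta(t)\to E_r\Theta(t)$ in $L^2$, we have $E\langle\Theta(t)\alpha,\alpha\rangle=\tau E[\one_A\langle\Theta(t)\zeta,\zeta\rangle]+o(\tau)$. For each rational $r'$ fix a countable dense family of events in $\F_{r'}$. Almost every $r$ is a Lebesgue point of $E[\one_AW(\cdot)]$ for all these events. At such $r$ we obtain $E[\one_A(W(r)+\frac12\langle\Theta(t)\zeta,\zeta\rangle)]\ge0$ for the events with $r'<r$. These are dense in $\F_r$.
\end{proof}

Finally we give the exact condition for (a) and (b) in convex problems. Following Clarke \cite{C}, call the admissible pair $(\psi^*,u^*)$ \emph{calm} if, for some $\kappa>0$, $J(z)+\kappa\|e(z)\|\ge J^*$ for all $z\in\ZZ$ near $z^*$.

\begin{theorem}\label{calm}
Assume {\rm(A$_1$)--(A$_3$)}. If $(\psi^*,u^*)$ is calm, then {\rm(a)} and {\rm(b)} hold for some $m,p\in\LF$. Conversely, let $b,\sigma,g$ be affine and $l,k,h$ convex in $(x,y,\zeta,v)$, and let the sets $S(t)$ be convex. Then an admissible pair satisfying {\rm(a)} and {\rm(b)} is optimal and calm. No convexity of $q$ or $\bar K$ is needed.
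\end{theorem}

\begin{proof}
Apply Lemma \ref{ek} to $F_0=J-J^*+(\kappa^2\|e\|^2+\eps^2)^{1/2}$ on a small closed ball of $\ZZ$ about $z^*$. For small $\eps$, the point $z^\eps$ is interior to this ball. By concavity of the square root, the last member of (\ref{upper}) bounds the first, with $\lambda=1$, $N=\kappa^2(\kappa^2\|e(z^\eps)\|^2+\eps^2)^{-1/2}$ and $\mu=Ne(z^\eps)$. The proof of Theorem \ref{vi} then gives the estimate for $\pi$ and (\ref{VI}) with $\Pi=0$. Since $\|\mu\|\le\kappa$, the proofs of (a) and (b) in Step 4 apply; they do not use regularity.

For the converse, $\HH(t,\cdot)$ is convex, so (a) and (b) give $\LL(t,\cdot,\cdot)\ge0$ on $S(t)\times\K$. By (\ref{dual}) and the convexity of $h$, $J(z)+\langle\mu,e(z)\rangle\ge J^*$ on all of $\ZZ$.
\end{proof}

\section{Examples}

In both examples $n=d=1$, $b=\sigma=0$ and $U(t)=\{0\}$, so $X=f$ and $\psi$ is the only control. The first example prescribes the whole law of $Y(t)$.

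\begin{example}
Let $g=c_1y+c_2\zeta$ with constants $c_1,c_2$, and let $\bar K=\R$. We minimize $E\int_0^T[\frac12\psi(t)^2-X(t)Y(t)]dt$, subject to $Y(t)$ having a given law $\nu$ with finite variance for a.e.\ $t$. Proposition \ref{global}(i) applies. If $\psi^*$ is optimal, (a) gives $p=-\psi^*$, so $\psi^*$ is adapted. Put
\[
V(t)=f(t)+Y^*(t)-\psi^*(t)+c_1\int_0^t\psi^*(r)dr+c_2\int_0^t\psi^*(r)dB_r .
\]
For $y\in H_t$ of law $\nu$, use (c) with $\xi=\psi^*(t)+y-Y^*(t)$. Since $\|y\|=\|Y^*(t)\|$, it becomes
\[
E[V(t)y]\le E[V(t)Y^*(t)].
\]
Thus $Y^*(t)$ has maximal correlation with $V(t)$ among all variables in $H_t$ of law $\nu$. By the Hardy--Littlewood inequality, the two are comonotone. If $\nu$ is uniform on $\{-1,1\}$, the tangent cone to the law constraint is $\{0\}$. The first order condition (b) then says nothing about $Y^*$, whereas (c) shows that $Y^*(t)=1$ where $V(t)$ exceeds a median and $Y^*(t)=-1$ where it is below.
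\end{example}

The second example shows that the hypothesis on $\zeta$ cannot be removed from (Q$_2$) or from Corollary \ref{mean}. Without (\ref{unif}), a bound on $\psi(t)$ that is inactive at early times can still restrict the state at later times. The construction uses martingales that reach a target quickly with high probability, as in Dudley \cite{D}.

\begin{example}\label{counter}
Let $T=3$, $\bar K=[-1,1]$ and $G=\{B_{1/2}>0\}$. The constraint is $EY(t)=0$ for a.e.\ $t$.

\emph{The data.} Let $\gamma$ be standard normal. For $j\ge1$ choose $c_j$ with $\PP(\gamma>c_j)=2^{-j-2}$. Choose a smooth function $F_j\le1$, equal to $1$ outside a compact subset of $(c_j,\infty)$, with $EF_j(\gamma)=0$. Put $L_j=\sup|F_j'|$. Take disjoint closed intervals $I_j\subset(\frac12,1)$ so short that the numbers $N_j=2^{j+1}L_j|I_j|^{-1/2}$ satisfy $N_j|I_j|\to0$. Take continuous functions $\phi_j$ supported in $I_j$, with $\int\phi_j^2dt=1$ and $|\phi_j|\le2|I_j|^{-1/2}$. Set
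\[
\gamma_j=\int_{I_j}\phi_j\,dB,\qquad A=\bigcup_j\{\gamma_j>c_j\},\qquad\beta(t)=\one_G\sum_jN_j^{-1}\phi_j(t)E_tF_j'(\gamma_j).
\]
The event $A\in\F_1$ is independent of $G$, and $\PP(A)\le\frac14$. The $j$-th term of $\beta$ is bounded by $2^{-j}$, so $\beta$ is bounded, continuous and adapted. By the Clark--Ocone formula,
\[
M_j:=\one_GF_j(\gamma_j)=N_j\int_{I_j}\beta(t)dB_t .
\]
Note that $\one_G-M_j$ is nonnegative and vanishes outside $A$.

Let $\alpha,\vartheta\ge0$ be continuous functions vanishing outside $[1,2]$, with $\int\alpha\,dt=1$, $\vartheta\le1$, and $\vartheta=1$ on the support of $\alpha$. Define
\[
g(t,s,\zeta)=\beta(t)\alpha(s)\zeta+\vartheta(t)\alpha(s-1)\one_A,\qquad J=E[\one_GV],\qquad V=\int_1^2\alpha(s)Y(s)ds .
\]
This cost is (\ref{cost}) with $l=xy$, $f(s)=\one_G\alpha(s)/s$ and $k=q=h=0$. Assumptions (A$_1$)--(A$_3$) hold, and so do all the assumptions of \cite{WX}. By (\ref{cond}),
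\[
Y(t)=E_t\psi(t)+\beta(t)D_tV\quad(t<1),\qquad Y(t)=E_t\psi(t)+\vartheta(t)\one_A\quad(t\ge1).
\]
The control $\psi^*(t)=-\vartheta(t)\one_A$ gives $Y^*=0$ and $J^*=0$. It satisfies (\ref{Sl}), since $|E\psi^*(t)|\le\frac14$.

\emph{Optimality of $\psi^*$.} Let $\psi$ be admissible. For a.e.\ $t<1$ the constraint gives $|E[\beta(t)D_tV]|=|E\psi(t)|\le1$. Hence $|E[M_jV]|\le N_j|I_j|$. Also $V\ge0$ on $A$, because $\psi\ge-1$. Therefore
\[
J=E[M_jV]+E[(\one_G-M_j)V]\ge-N_j|I_j|\to0 .
\]

\emph{Absence of multipliers.} The system and the cost are affine in $\psi$. So the variational inequality of \cite[Theorem 8]{WX}, with $\lambda=-h_4$ and $\nu=h_0+\bar h_0\in L^2(0,3)$, reads
\begin{equation}\label{FJ}
\lambda J(\psi)+\int_0^3\nu(t)EY^\psi(t)dt\ge0\quad\text{for all $[-1,1]$-valued }\psi\in L^2_{\F_T}.
\end{equation}
By (\ref{dual}), conditions (a) and (b) would also imply (\ref{FJ}), with $\lambda=1$. Let $c$ be a deterministic function with $|c|\le1$. Taking $\psi=\psi^*\pm c\one_{[0,1)}$ shows that $\nu=0$ on $[0,1)$. Next take $\psi=\psi^*\pm\one_{[1,3]}\one_{A^c}(\one_G-\frac12)$. Then $EY=0$ on $[1,3]$ and $J=\pm\PP(A^c)/4$, so $\lambda=0$. Finally, $\psi=\psi^*\pm c\one_{[1,3]}\one_{A^c}$ shows that $\nu=0$ on $[1,3]$. Thus (\ref{FJ}) holds only for $\lambda=0$ and $\nu=0$.
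\end{example}

\end{document}
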